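# A Simple Algorithm for Discovering Optimal String Patterns by Marking Ancestors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the search for two nearby subwords whose presence best predicts the label of a text. For $m$ texts of total length $n$ and proximity $k$, Arimura, Wataki, Fujino and Arikawa showed that all optimized confidence patterns in canonical form can be found in time $O(\max\{k,m\}n^2)$ and space $O(kn)$. They also sketched a second algorithm with time $O(kd^2n\log n)$, where $d$ is the height of the suffix tree. We obtain both results, in space $O(n)$, from one procedure, which follows parent pointers until it meets a marked node. The two time bounds are two ways of counting its steps, and the proof of the first uses no cited result. A short modification gives time $O(n^2)$ without a data structure for lowest common ancestors.

## 1 Introduction

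Texts in a database often carry labels, such as the function of a genetic sequence or the topic of a document. One aim of text mining is to explain these labels by rules that a person can read. A *two-words association pattern* gives a rule

$$(\alpha,k,\beta)\Rightarrow C,$$

which predicts the property $C$ for a text in which $\beta$ starts at most $k$ positions after the start of $\alpha$. In the framework of Fukuda *et al.* [3], we seek the most reliable rules among those that cover enough positive texts.

The main theorem of Arimura *et al.* [2, Theorem 2] solves this problem in time $O(\max\{k,m\}n^2)$ and space $O(kn)$. Its proof turns pairs of nearby positions into points in the plane of suffix ranks, and patterns into rectangles. It then evaluates the rectangles by two nested rounds of merging sorted lists. The bound $O(kd^2n\log n)$ for shallow suffix trees [2, Theorem 3] uses a further algorithm with balanced trees, which is only outlined there.

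Shimozono *et al.* [9] treat patterns with more words in almost linear expected time, and Arimura *et al.* [1] give an implementation over suffix arrays. Closest to this paper, Inenaga *et al.* [6] obtain time $O(n^2)$ and space $O(n)$ for a closely related class of pairs with bounded distance. As we recall these later methods, they fix the first word and form a suffix tree or array restricted to the positions near its occurrences. The quadratic bound then comes from the color counting technique of Hui [5], which rests on constant-time lowest common ancestor queries [4].

In Section 3, we keep the idea of fixing the first word, but count documents directly in one unchanging tree. From each nearby position we walk toward the root, and stop at a node already marked for the current document. This stopping rule is folklore for counting the documents that contain a single word. Our contribution is the observation that it suffices for both theorems of [2]. The counting needs no point set, sorting, merging, restricted tree or common ancestor query. Its correctness is a single invariant.

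Sections 4 and 5 are supplements on which the main proof does not depend. Section 4 matches the bounds of [6] by an elementary implementation of Hui's idea, and Section 5 treats the empirical error. Our claim throughout is simplicity, not priority for the bounds.

## 2 Preliminaries

### 2.1 Texts and patterns

Let $S=\{s_1,\ldots,s_m\}$ be a nonempty set of *documents* over an ordered alphabet $\Sigma$, with labels $C:S\to\{0,1\}$. Put $A=s_1\#\cdots s_m\#$, where $\#\notin\Sigma$, and let $n=|A|$. At most one document is empty, so the delimiters do not change the order of the input length.

For a position $p\in[1..n]$, let $doc(p)$ be the index of its document, where each delimiter belongs to the document before it. Let $w_p$ be the string that starts at $p$ and ends just before the delimiter of this document. A word $\alpha\in\Sigma^*$ *occurs at* $p$ if it is a prefix of $w_p$. For a proximity $k\ge0$, define

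$$Win(p)=\{\,q\in[1..n] \mid 0\le q-p\le k,\ doc(q)=doc(p)\,\}.$$

A pattern $(\alpha,k,\beta)$ *matches* $s_i$ if $\alpha$ occurs at some $p$ with $doc(p)=i$ and $\beta$ occurs at some $q\in Win(p)$.

### 2.2 Data mining problem

Let $count_b(P)$ be the number of documents with label $b$ that $P$ matches. Given $0\le\sigma\le1$, we call $P$ *frequent* if $count_1(P)\ge\sigma m$. If $P$ matches some document, its *confidence* is

$$conf(P)=\frac{count_1(P)}{count_0(P)+count_1(P)}.$$

Other patterns have no confidence and are not candidates.

**Definition 1.** An *optimized confidence pattern* for $(\Sigma,S,C,k,\sigma)$ is a frequent pattern $(\alpha,k,\beta)$ whose confidence is largest among the frequent patterns.

We use the unit-cost RAM and represent a subword by a position and a length. Space means working space, since the output can have quadratic size.

### 2.3 Suffix trees

Let $T$ be the compacted trie of $w_1,\ldots,w_n$, in which every $w_p$ is kept as a node. We identify nodes with the strings they spell. Thus the nodes are the longest common prefixes of the pairs $w_p,w_q$, with $p=q$ allowed. The *ancestors* of a node are the nodes that are prefixes of it, including itself. The root is the empty word, and its parent is *nil*. We store each position $p$ at the node $w_p$ and keep a pointer from $p$ to this node. For every node $u$,

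$$u\text{ occurs at }p\iff u\text{ is an ancestor of }w_p. \tag{1}$$

We can build $T$ by inserting the strings one at a time from the root. An insertion adds at most two nodes, and the empty string $w_n$ adds none, so $T$ has fewer than $2n$ nodes. An insertion matches at most $n$ letters and inspects each edge at most once. Hence this construction takes time $O(n^2)$ and space $O(n)$ over any alphabet.

A pattern $(u,k,v)$ is in *canonical form* if $u$ and $v$ are nodes of $T$. This agrees with [2], which uses the suffix tree $Tree_A$ of $A$ with all delimiters regarded as distinct, and cuts each leaf word before its first delimiter. Making these cuts and contracting the edges that become empty gives exactly $T$. In particular, $T$ is no higher than $Tree_A$.

For the bound in terms of the height, and only there, we use McCreight's algorithm [8], as [2] does. It builds $Tree_A$, and hence $T$, in space $O(n)$. Its time is $O(n)$ for a fixed alphabet, and $O(n\log n)$ for any ordered alphabet when children are kept in search trees.

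## 3 The Mining Algorithm

### 3.1 Patterns in canonical form

We first reprove the observation of [2] that canonical patterns suffice.

**Lemma 1.** *If a pattern matches some document, then a canonical pattern matches exactly the same documents.*

*Proof.* Let $\alpha$ be either of its words, and let $u$ be the longest common prefix of all $w_p$ that begin with $\alpha$. Then $u$ is a node, being the longest common prefix of the lexicographically first and last of these strings. It extends $\alpha$ and occurs wherever $\alpha$ does, so both have the same occurrences. Replace each of the two words by its node. □

### 3.2 Counting documents by marking ancestors

Figure 1 shows the algorithm. Each node $v$ has a mark $mark[v]$ and two counters $c_0[v],c_1[v]$, all initially zero. Each document has a bucket $B[i]$, initially empty. We list the buckets and nodes as they are first used, so that Lines 3, 8 and 9 visit only those in use.

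```
Procedure: Mark_Ancestors;

1  Foreach node u of T do
2      Traverse the subtree of u, putting each stored position p into B[doc(p)];
3      Foreach nonempty bucket B[i], with b := C(s_i), do
4          Foreach p in B[i] and q in Win(p) do
5              v := w_q;
6              while v ≠ nil and mark[v] ≠ i do
7                  mark[v] := i;  c_b[v] := c_b[v] + 1;  v := parent(v);
8      Foreach marked node v do report (u, k, v) with c_0[v] and c_1[v];
9      Reset the buckets, marks and counters that were used;
```

**Fig. 1.** Evaluating the canonical patterns. One execution of Lines 5–7 is a *walk*.

**Lemma 2.** *Line 7 is entered with a given triple $(u,i,v)$ exactly once if $(u,k,v)$ matches $s_i$, and never otherwise.*

*Proof.* Fix $u$ and $i$. By (1), $B[i]$ holds the occurrences of $u$ in $s_i$. By (1) again, $(u,k,v)$ matches $s_i$ if and only if $v$ is an ancestor of the starting node of some walk made for $B[i]$.

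No node has mark $i$ before these walks, and they write no other mark. After each walk, the nodes with mark $i$ are exactly the ancestors of the starting nodes so far. Indeed, a walk either passes the root or stops at a node marked by an earlier walk, whose ancestors all have mark $i$ by induction. Finally, Line 7 is entered precisely when a node receives mark $i$, which happens at most once. □

**Theorem 1.** *All optimized confidence patterns in canonical form can be computed in space $O(n)$ and in either of the following times:*

(a) *$O(\max\{k,m\}n^2)$;*

(b) *$O((k+1)d^2n)$, where $d$ is the height of $Tree_A$, plus $O(n\log n)$ if the alphabet is not fixed.*

*Proof.* By Lemma 2, the procedure reports each canonical pattern that matches some document exactly once, with its correct counts. Run it twice. The first run finds the largest confidence of a frequent reported pattern, if there is one. By Lemma 1, this is the optimum over all patterns. The second run outputs the frequent patterns that attain it. Reports are not stored, and the tree, buckets, marks and counters take space $O(n)$.

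Let $h$ be the largest number of ancestors of a node. Then $h\le d+1$. Also $h\le n$, since ancestors have distinct lengths less than $n$. Every node lies in at most $h$ subtrees, so Line 2 takes total time $O(hn)$. Every position enters a bucket at most $h$ times, so there are at most $(k+1)hn$ walks. Let $W$ be the number of executions of Line 7. Reporting and resetting cost no more than the work before them, and so a run takes time

$$O((k+1)hn+W).$$

By Lemma 2, $W$ is at most the number of triples $(u,i,v)$, which is less than $4mn^2$. With $h\le n$ and the naive construction of $T$, this gives (a).

A walk executes Line 7 at most $h$ times, so also $W\le(k+1)h^2n$. With $h\le d+1$ and McCreight's construction, this gives (b). □

Parts (a) and (b) imply Theorems 2 and 3 of [2], respectively, with a factor $k$ less space. When $d=O(\log n)$, the case considered there for random texts, part (b) gives time $O((k+1)n\log^2n)$.

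## 4 Modified algorithm

In this section we remove $k$ and $m$ from the worst-case time. We replace the walks by Hui's rule [5] of adding one at each position and subtracting one at certain lowest common ancestors (lca). These ancestors are found by a running minimum, as is standard for common prefixes in suffix arrays [7].

**Theorem 2.** *All optimized confidence patterns in canonical form can be computed in time $O(n^2)$ and space $O(n)$.*

*Proof.* One preorder traversal of $T$ lists the positions of each document in an order $q_1,\ldots,q_r$ in which those stored in any subtree are consecutive. Write $x_j=w_{q_j}$. For every document, compute the nodes $z_j=lca(x_{j-1},x_j)$, $2\le j\le r$, by following parent pointers. This is done once, in total time $O(n^2)$ and space $O(n)$.

For $a<j$, the node $lca(x_a,x_j)$ is the shortest of $z_{a+1},\ldots,z_j$. To see this, note that it equals $lca(x_a,\ldots,x_j)$ by consecutiveness. The latter is the shorter of $lca(x_a,\ldots,x_{j-1})$ and $z_j$, as both are ancestors of $x_{j-1}$. Induction on $j$ proves the claim.

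Now fix a node $u$ and set all counters to zero. Call $q$ *active* if $q\in Win(p)$ for an occurrence $p$ of $u$. Flag the occurrences by traversing the subtree of $u$. A scan of $A$ that remembers the latest flagged position then finds all active positions.

For each document, with label $b$, scan its list. Add one to $c_b[x_j]$ for each active $q_j$. If $q_a$ is the previous active position in the list, also subtract one from $c_b[lca(x_a,x_j)]$. By the claim, this node is the shortest $z$ met since $q_a$, so the scan takes constant time per position.

Suppose that the subtree of $v$ stores $t$ active positions of the document. If $t\ge1$, they are consecutive among its active positions, so the subtree receives $t$ additions and $t-1$ subtractions. If $t=0$, it receives none. By (1), $t\ge1$ exactly when $(u,k,v)$ matches the document. Hence the sum of $c_b$ over the subtree of $v$ is $count_b((u,k,v))$, and one bottom-up pass computes all these sums.

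The time is $O(n)$ for each of the fewer than $2n$ nodes $u$. We report the patterns with a nonzero count and select the optimal ones in two runs, as in Theorem 1. □

## 5 The empirical error minimization

The *empirical error* of $P$ is the number of negative documents it matches plus the number of positive documents it misses. The following corollary contains Theorem 4 of [2], on which the application to agnostic PAC-learning there is based.

**Corollary 1.** *A pattern of minimum empirical error can be found within each of the bounds of Theorems 1 and 2.*

*Proof.* If $m_1$ documents are positive, the error of $P$ is $m_1-count_1(P)+count_0(P)$. Keep the reported pattern with the smallest error. By Lemma 1, it is best among the patterns that match some document. Every other pattern has error $m_1$. If this is smaller, output instead a pattern whose first word is longer than every document. □

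## 6 Conclusion

We derived both the worst-case bound and the height-dependent bound of [2] from one marking procedure in linear space. The first holds because no pattern is counted twice for a document. The second holds because each position starts few walks and each walk is short. Since the procedure reports exact counts, the same proof applies to any score that can be evaluated in constant time from the numbers of positive and negative documents matched.
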